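# A Short Proof of Almost Sure Convergence for Biased Stochastic Recursive Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paul, Shenoy and Mahindrakar showed that, given an input-to-state stability Lyapunov function, bounded iterates of a stochastic recursive inclusion with small persistent bias eventually stay in a small neighborhood of the equilibrium. We prove this theorem, under the same hypotheses, from the mean value theorem and the convergence of one martingale. No interpolation, solution of a differential inclusion, or analysis of excursions is needed. The idea is to measure the dissipation at the point where each step ends, so that the descent inequality can be iterated backward in time. The proof also gives an explicit limiting radius. A separate short argument establishes almost sure boundedness for set-valued mean fields when the Lyapunov function has a Lipschitz gradient and quadratic growth.

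## I. Introduction

This paper concerns the stochastic recursive inclusion

$$
x_{n+1}-x_n-\alpha_nM_{n+1}\in\alpha_nG(x_n),\qquad G(x):=H(x)+\bar B(0,\epsilon),\qquad n\ge1. \tag{1}
$$

Here $H:\mathbb R^d\rightrightarrows\mathbb R^d$ is the mean field, $\alpha_n>0$ are the step sizes, $M_{n+1}$ is martingale difference noise, and $\epsilon$ bounds a bias that need not decay. Such a bias appears, for instance, when gradients are estimated from noisy function values.

The main theorem of Paul, Shenoy and Mahindrakar [1, Theorem 1] assumes an input-to-state stability (ISS) Lyapunov function for $\dot x\in G(x)$. It states that bounded iterates eventually remain within any prescribed distance of the origin, provided $\epsilon$ is small enough. Their proof rests on two results: the theorem of Benaïm, Hofbauer and Sorin [2] that the interpolated iterates form an asymptotic pseudo-trajectory of the differential inclusion, and the passage from a Lyapunov function to a $\mathcal{KL}$ estimate for its solutions. The treatments of persistent bias in [3], [4] also go through the limiting inclusion.

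Direct Lyapunov arguments have a long history as well. See [5]–[7] for single-valued mean fields, and [8], [9] for deterministic inclusions. The closest argument to ours is Lelong's [10, proof of Theorem 2], which treats a continuous mean field with a quadratic Lyapunov function and no bias. We borrow its device of absorbing the tail of the noise series into the iterate. Related auxiliary sequences occur in [11, Section 4.1] and [12, Section S4.2]. In [10], the decrease of the Lyapunov function is tested where a step *begins*. A step that begins inside the target set may leave it, so one must also bound the overshoot and track the last visit to that set. We test the decrease where the step *ends*, which removes both tasks.

The contributions are as follows.

- **Almost Sure Convergence.** We prove [1, Theorem 1] in full (Theorem 1). The proof consists of a one-step inequality and a backward induction. It needs only continuous differentiability of the Lyapunov function, and uses neither convexity of the values of $H$ nor closedness of its graph.

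- **Almost Sure Boundedness.** Under the conditions on the Lyapunov function that are used in the proof of [1, Theorem 2], boundedness follows from a single supermartingale (Theorem 2). The mean field need not be single-valued or Lipschitz, and $\epsilon$ need not be small. Theorem 1 does not depend on this result.

## II. Notation and Math Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\bar B(0,r)$ for the closed ball of radius $r$ about the origin. The class $\mathcal K_\infty$ consists of the continuous increasing bijections of $[0,\infty)$.

The only probabilistic result we use is Doob's convergence theorem [13, Chapter 11]: a supermartingale that is bounded in $L^1$ converges almost surely to a finite limit. It applies to nonnegative supermartingales and, coordinate by coordinate, to martingales that are bounded in $L^2$.

## III. Asymptotic Convergence Analysis

We work under the four assumptions of [1].

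**Assumption 1.** There are $a,b\in\mathcal K_\infty$ and a continuously differentiable $V:\mathbb R^d\to[0,\infty)$, with $V(0)=0$ and $V(x)\to\infty$ as $\|x\|\to\infty$, such that

$$
\langle\nabla V(x),v\rangle\le-a(\|x\|)+b(\epsilon)\qquad\text{for all }x\in\mathbb R^d,\ v\in H(x)+\bar B(0,\epsilon). \tag{2}
$$

**Assumption 2.** $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$.

**Assumption 3.** $H$ is Marchaud: it has a closed graph and nonempty compact convex values, and for some $\kappa>0$ we have $\|\nu\|\le\kappa(1+\|x\|)$ whenever $\nu\in H(x)$.

**Assumption 4.** $\{M_n\}$ is a martingale difference sequence for the filtration $\mathcal F_n=\sigma(x_1,\dots,x_n)$, and $\mathbb E[\|M_{n+1}\|^2\mid\mathcal F_n]\le K$ for a constant $K$.

As in [1], and as usual for ISS, the same $V$, $a$ and $b$ serve for every bias level $\epsilon>0$. Any larger filtration may be used in Assumption 4.

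Write (1) as

$$
x_{n+1}=x_n+\alpha_n(v_n+M_{n+1}),\qquad v_n\in G(x_n), \tag{3}
$$

and put $c(r):=\max_{\|x\|\le r}V(x)$. The function $c$ is continuous and $c(0)=0$. We first bound the limiting values of $V$ along the iterates.

**Proposition 1.** *Let Assumptions 1–4 hold, and let $r>0$ satisfy $a(r)>b(\epsilon)$. On almost every sample path along which $\{x_n\}$ is bounded,*

$$
\limsup_{n\to\infty}V(x_n)\le c(r).
$$

*Proof.* The partial sums of $\sum_k\alpha_kM_{k+1}$ form a martingale with second moments at most $K\sum_k\alpha_k^2$, so the series converges almost surely. Fix a path on which it converges and $\{x_n\}$ is bounded. By Assumption 3, $\{v_n\}$ is bounded too. Define

$$
y_n:=x_n+\sum_{k\ge n}\alpha_kM_{k+1}.
$$

Then $y_n-x_n\to0$, and (3) becomes $y_{n+1}=y_n+\alpha_nv_n$.

By the mean value theorem, there is a point $\xi_n$ on the segment $[y_n,y_{n+1}]$ with

$$
V(y_{n+1})-V(y_n)=\alpha_n\langle\nabla V(\xi_n),v_n\rangle.
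$$

Since $\alpha_nv_n\to0$, both $\xi_n-x_n$ and $y_{n+1}-x_n$ tend to zero. The functions $\nabla V$ and $a$ are uniformly continuous on bounded sets, so (2) gives

$$
\begin{aligned}
\langle\nabla V(\xi_n),v_n\rangle&=\langle\nabla V(x_n),v_n\rangle+o(1)\\
&\le-a(\|x_n\|)+b(\epsilon)+o(1)\\
&=-a(\|y_{n+1}\|)+b(\epsilon)+o(1).
\end{aligned}
$$

Let $\eta:=\tfrac12\big(a(r)-b(\epsilon)\big)>0$, and choose $N$ so that the last $o(1)$ term is at most $\eta$ for $n\ge N$. If $V(y_{n+1})>c(r)$, then $\|y_{n+1}\|>r$. Hence, for all $n\ge N$,

$$
V(y_{n+1})>c(r)\quad\Longrightarrow\quad V(y_n)\ge V(y_{n+1})+\eta\alpha_n. \tag{4}
$$

The conclusion of (4) implies $V(y_n)>c(r)$, which is its hypothesis one index earlier. So if $V(y_m)>c(r)$ for some $m>N$, we may apply (4) for $n=m-1,\dots,N$ in turn, and obtain

$$
V(y_N)\ge\eta\sum_{n=N}^{m-1}\alpha_n.
$$

As $\sum_n\alpha_n=\infty$, this is possible for only finitely many $m$. Thus $V(y_m)\le c(r)$ for all large $m$. Finally, $V(x_m)-V(y_m)\to0$ by uniform continuity of $V$ on bounded sets. ∎

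The theorem of [1] now follows by choosing $r$.

**Theorem 1 (Almost Sure Convergence).** *Let Assumptions 1–4 hold. For every $\delta>0$ there is an $\epsilon_0>0$, depending only on $\delta$, $V$, $a$ and $b$, with the following property. If $0<\epsilon\le\epsilon_0$ and the iterates of (1) are almost surely bounded, then almost surely there is an $n_0\in\mathbb N$ such that*

$$
\|x_n\|\le\delta\qquad\text{for all }n\ge n_0.
$$

*Proof.* If $V(x)=0$, then $x$ minimizes $V$, so $\nabla V(x)=0$. Since $H(x)$ is nonempty, (2) gives $a(\|x\|)\le b(\epsilon)$, and letting $\epsilon\downarrow0$ yields $x=0$. As $V$ is continuous and tends to infinity, it follows that

$$
\ell:=\min_{\|x\|\ge\delta}V(x)>0.
$$

Choose $r>0$ with $c(r)<\ell$, and then $\epsilon_0>0$ with $b(\epsilon_0)<a(r)$. For $\epsilon\le\epsilon_0$, Proposition 1 shows that almost surely $V(x_n)<\ell$ for all large $n$. For these $n$ we have $\|x_n\|<\delta$. ∎

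**Remark 1.** Letting $r\downarrow a^{-1}(b(\epsilon))$ in Proposition 1 gives a bound for every $\epsilon$. In particular, if $q_1\|x\|^2\le V(x)\le q_2\|x\|^2$ with $q_1,q_2>0$, then bounded iterates almost surely satisfy

$$
\limsup_{n\to\infty}\|x_n\|\le\sqrt{q_2/q_1}\;a^{-1}\big(b(\epsilon)\big). \tag{5}
$$

This is the gain given by the classical sublevel-set argument in continuous time [14], of which Proposition 1 is a discrete counterpart.

Equality can hold in (5). Take $H(x)=\{-x\}$, $V(x)=\|x\|^2/2$ and $a(s)=b(s)=s^2/2$, with no noise and a constant bias $e$ of norm $\epsilon$. Then $x_{n+1}-e=(1-\alpha_n)(x_n-e)$, so $x_n\to e$ and both sides of (5) equal $\epsilon$.

## IV. Almost Sure Boundedness

We turn to the boundedness hypothesis of Theorem 1. In [1, Theorem 2] it is verified for single-valued, globally Lipschitz $H$. That proof also uses quadratic bounds on $V$ (Assumption 6 there) and Lipschitz continuity of $\nabla V$ (at the start of the proof of Lemma 1 there), although the statement lists neither. We assume explicitly the part that we need, and make no boundedness claim without it.

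**Assumption 5.** $\nabla V$ is globally Lipschitz, and $V(x)\ge q_1\|x\|^2$ for some $q_1>0$ and all $x$.

The argument is the supermartingale method of Robbins and Siegmund [15], applied after flattening $V$ on the region where the bias can dominate. Truncating a Lyapunov function near the target is a familiar device; see [16] for a recent instance.

**Theorem 2.** *Let Assumptions 1–5 hold. For every $\epsilon>0$, the iterates of (1) satisfy $\sup_n\|x_n\|<\infty$ almost surely.*

*Proof.* Fix $r$ with $a(r)>b(\epsilon)$, write $c=c(r)$, and define

$$
\theta(t):=\min\{1,\max\{0,t-c\}\},\qquad W(x):=1+\int_0^{V(x)}\theta(t)\,dt.
$$

Then $\nabla W=\theta(V)\nabla V$, and $W$ has three properties.

1. We have $\langle\nabla W(x),v\rangle\le0$ for all $v\in G(x)$. Indeed, $\theta(V(x))>0$ forces $\|x\|>r$, and there the right side of (2) is negative.

2. The gradient $\nabla W$ is globally Lipschitz, say with constant $L$. Indeed, $\nabla W-\nabla V=(\theta(V)-1)\nabla V$ is locally Lipschitz and vanishes outside the compact set $\{V\le c+1\}$.

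3. There is a constant $C$ with $\|v\|^2\le CW(x)$ for all $v\in G(x)$. This follows from $\|v\|\le\kappa(1+\|x\|)+\epsilon$ and $W(x)\ge\max\{1,\,q_1\|x\|^2-c\}$.

Property 2 gives $W(x+u)\le W(x)+\langle\nabla W(x),u\rangle+\frac L2\|u\|^2$. Applying this to (3) and using properties 1 and 3, we get

$$
W(x_{n+1})\le W(x_n)+\alpha_n\langle\nabla W(x_n),M_{n+1}\rangle+L\alpha_n^2\big(CW(x_n)+\|M_{n+1}\|^2\big).
$$

By restricting to the $\mathcal F_1$-measurable events $\{\|x_1\|\le j\}$, $j\in\mathbb N$, we may assume that $x_1$ is bounded. Then every $x_n$ is square integrable by (3), so all terms above are integrable. Since $W\ge1$, Assumption 4 yields

$$
\mathbb E[W(x_{n+1})\mid\mathcal F_n]\le(1+D\alpha_n^2)\,W(x_n),\qquad D:=L(C+K).
$$

Thus $W(x_n)\big/\prod_{k<n}(1+D\alpha_k^2)$ is a nonnegative supermartingale, and it converges almost surely. The products are bounded by Assumption 2. Hence $\{W(x_n)\}$, and with it $\{x_n\}$, is almost surely bounded. ∎

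## V. Leveraging Theorems 1 and 2 for Biased Stochastic Gradient Descent

As an illustration, consider the non-convex problem of [1, Section V]. The objective $f$ has a Lipschitz gradient and a minimizer $x^\ast$, and for some $\mu,q_1,q_2>0$,

$$
\tfrac12\|\nabla f(x)\|^2\ge\mu\big(f(x)-f(x^\ast)\big),\qquad q_1\|x-x^\ast\|^2\le f(x)-f(x^\ast)\le q_2\|x-x^\ast\|^2.
$$

The iterates are $x_{n+1}=x_n-\alpha_ng_n$, where the step sizes obey Assumption 2 and

$$
\big\|\mathbb E[g_n\mid\mathcal F_n]-\nabla f(x_n)\big\|\le\epsilon,\qquad\mathbb E\big[\|g_n-\nabla f(x_n)\|^2\mid\mathcal F_n\big]\le K.
$$

This is (1) with $H=\{-\nabla f\}$ and $M_{n+1}=\mathbb E[g_n\mid\mathcal F_n]-g_n$. Translate $x^\ast$ to the origin and take $V=f-f(0)$. For $\|e\|\le\epsilon$,

$$
\langle\nabla f(x),-\nabla f(x)+e\rangle\le-\tfrac12\|\nabla f(x)\|^2+\tfrac12\epsilon^2\le-\mu q_1\|x\|^2+\tfrac12\epsilon^2.
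$$

So Assumptions 1–5 hold, with $a(s)=\mu q_1s^2$ and $b(s)=s^2/2$. Theorem 2 gives boundedness, and (5) then gives, for every $\epsilon>0$,

$$
\limsup_{n\to\infty}\|x_n-x^\ast\|\le\frac{\epsilon}{q_1}\sqrt{\frac{q_2}{2\mu}}\qquad\text{almost surely.}
$$

## VI. Conclusion

The convergence theorem of [1] can be proved directly from the dissipation inequality (2). Once the tail of the noise is absorbed into the iterates, the implication (4) shows that a late value of $V$ above the level $c(r)$ would require an impossibly large value at a fixed earlier time. The same argument identifies a limiting radius. Under Assumption 5, a flattened Lyapunov function supplies the required boundedness.

## References

[1] A. K. Paul, K. Shenoy, and A. D. Mahindrakar, "Stochastic recursive inclusions under biased perturbations: An input-to-state stability perspective," arXiv:2601.11462, 2026.

[2] M. Benaïm, J. Hofbauer, and S. Sorin, "Stochastic approximations and differential inclusions," *SIAM J. Control Optim.*, vol. 44, no. 1, pp. 328–348, 2005.

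[3] A. Ramaswamy and S. Bhatnagar, "A generalization of the Borkar–Meyn theorem for stochastic recursive inclusions," arXiv:1502.01953, 2015.

[4] N. Nguyen and G. Yin, "Stochastic approximation with discontinuous dynamics, differential inclusions, and applications," arXiv:2108.12652, 2021.

[5] H.-F. Chen, L. Guo, and A.-J. Gao, "Convergence and robustness of the Robbins–Monro algorithm truncated at randomly varying bounds," *Stochastic Process. Appl.*, vol. 27, no. 2, pp. 217–231, 1988.

[6] B. Delyon, "General results on the convergence of stochastic algorithms," *IEEE Trans. Autom. Control*, vol. 41, no. 9, pp. 1245–1255, 1996.

[7] C. Andrieu, É. Moulines, and P. Priouret, "Stability of stochastic approximation under verifiable conditions," *SIAM J. Control Optim.*, vol. 44, no. 1, pp. 283–312, 2005.

[8] S. K. Zavriev and A. G. Perevozchikov, "The direct Lyapunov method in investigating the attraction of trajectories of finite-difference inclusions," *Zh. Vychisl. Mat. Mat. Fiz.*, vol. 30, no. 1, pp. 22–32, 1990.

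[9] M. V. Solodov and S. K. Zavriev, "Error stability properties of generalized gradient-type algorithms," *J. Optim. Theory Appl.*, vol. 98, no. 3, pp. 663–680, 1998.

[10] J. Lelong, "Almost sure convergence of randomly truncated stochastic algorithms under verifiable conditions," arXiv:0706.0841, 2007.

[11] G. Fort, É. Moulines, A. Schreck, and M. Vihola, "Convergence of Markovian stochastic approximation with discontinuous dynamics," arXiv:1403.6803, 2014.

[12] M. Bichler and J.-S. Hoehener, "Stability beyond Minty: Numerical Lyapunov certification for equilibrium learning in Bayesian Bertrand competition," arXiv:2605.17607, 2026.

[13] D. Williams, *Probability with Martingales*. Cambridge University Press, 1991.

[14] E. D. Sontag and Y. Wang, "On characterizations of the input-to-state stability property," *Systems Control Lett.*, vol. 24, no. 5, pp. 351–359, 1995.

[15] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. Academic Press, 1971, pp. 233–257.

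[16] H. H. Nguyen, Q. Nguyen, A. D. Nguyen, and S. T. Maguluri, "Almost sure convergence of nonlinear stochastic approximation: An interplay of noise and step size," arXiv:2602.10580, 2026.
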